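\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\D}{\texttt{DC-DistADMM}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\relint}{relint}

\title{\D: A Short Convergence Proof\\ from a Single Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \D{} algorithm of Khatana and Salapaka solves constrained convex problems over a directed graph by replacing the averaging step of the Alternating Direction Method of Multipliers (ADMM) with approximate consensus. This article gives a short, self-contained proof of its guarantees: (i) convergence of the iterates to an optimal primal-dual point, (ii) an ergodic $O(1/k)$ rate, and (iii) geometric approach to any neighborhood of the limit. All three follow from one observation. The distance to a saddle point, increased by the consensus error still to be committed, obeys the descent inequality that the distance itself obeys in exact ADMM. The proof needs no preliminary bound on the multipliers and no bounded constraint sets, and it covers every summable sequence of tolerances. As a supplement, the neighborhood in (iii) is removed at the price of a different ratio, and an example shows that the original ratio cannot be kept.
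\\\\
\textit{keywords}: ADMM, directed graphs, inexact consensus, method of partial inverses, Lyapunov function.
\end{abstract}

\section{Introduction}
Let $n$ agents occupy the vertices $\V$ of a directed graph and send messages along its edges. Their common task is
\begin{equation}\label{eq:prob}
 \minimize_{x\in\R^d}\ \sum_{i=1}^n f_i(x)
 \quad\text{subject to}\quad A_ix=b_i,\quad i\in\V,
\end{equation}
where only agent $i$ knows $f_i$, $A_i$ and $b_i$. The convex function $f_i$ may take the value $+\infty$, so it can carry set and inequality constraints.

Khatana and Salapaka \cite{KS} solve \eqref{eq:prob} by an ADMM whose $k$th averaging step is accurate only to a tolerance $\eta_k$. Assuming bounded constraint sets, they establish convergence for nonincreasing tolerances with $\sum_k k\eta_k<\infty$, an $O(1/k)$ rate for $\eta_k=k^{-2-q}$ with $0<q<1$, and a geometric estimate for $\eta_k=\rho^k$ \cite[Theorems 3--5]{KS}. Their analysis first bounds the growth of the multipliers by a $z$-transform and then derives a separate energy estimate for each theorem. Related methods for directed graphs use exact finite-time averaging \cite{JC}, accept an error floor \cite{JGKC}, or require smooth, strongly convex objectives \cite{RK}. Consensus rounds had been treated as an inexact projection earlier, for a different primal-dual method, in \cite{AH}.

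The closest earlier arguments come from operator splitting. With exact averaging, \D{} is an instance of Spingarn's method of partial inverses \cite{Sp}. Its convergence under summable errors can be deduced from the inexact ADMM theorem of Eckstein and Bertsekas \cite{EB}. That route, like the one in \cite{AACS}, passes through the inexact proximal point theorem for maximal monotone operators and gives no rate for the objective. Ergodic rates for exact ADMM are proved in \cite{HY,DY}. Lu and Yang \cite{LY} give a short proof of such rates that allows errors, but the inexact version assumes a bounded domain. Without boundedness, the usual treatment takes two passes: the first bounds the iterates, and the second uses that bound to sum inner products of errors with iterates. Examples are \cite{SLB}, \cite[Theorem 1]{DY} and \cite{SYYY}.

The contribution of this article is a proof in one pass. The sum of all future errors is added to the distance from a saddle point \emph{before} squaring. The resulting quantity satisfies a descent inequality with no error term (Lemma~\ref{lem:descent}). This shortens the analysis in three ways.
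\begin{enumerate}
\item[(i)] The inequality follows from one subgradient inequality, Pythagoras' theorem and the triangle inequality. No a priori bound on any iterate and no monotone operator theory is used.
\item[(ii)] The quantity is monotone, so one convergent subsequence gives convergence of the whole sequence. No lemma on perturbed recursions and no comparison of two limit points is needed.
\item[(iii)] The same inequality, summed at one fixed saddle point, gives the $O(1/k)$ rate. No second estimate with variable test multipliers is needed.
\end{enumerate}

The ingredients are classical. The sum of the primal and scaled dual variables is Spingarn's variable \cite{Sp}. Without errors, Lemma~\ref{lem:descent} is a form of the standard ADMM estimate \cite{HY,DY}, and the telescoping bound on feasibility is also standard \cite{DY}. Handling errors by the triangle inequality goes back at least to \cite{R76}, and adding the tail of a series to restore monotonicity is familiar from quasi-Fej\'er sequences \cite{Co}. The simplification consists in combining these so that the objective gap remains in an inequality free of errors.

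Section~\ref{sec:form} fixes the setting and Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:conv} states the results, Section~\ref{sec:ex} gives the example, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix and use no result of \cite{KS}. The main argument is Appendices~B--D.

\section{Definitions, Problem Formulation and Assumptions}\label{sec:form}
\subsection{Definitions and Notation}
Norms are Euclidean, $\mathcal I_C$ is the indicator function of a set $C$, and $\relint C$ is its relative interior. For a proper convex function $H$, the relation $g\in\partial H(X)$ means that $H(X')\ge H(X)+\ip{g}{X'-X}$ for all $X'$. Two textbook facts are used.
\begin{enumerate}
\item[(F1)] If $H$ is proper, closed and convex, then $H+\frac12\|\cdot-W\|^2$ has a unique minimizer $X$, and $W-X\in\partial H(X)$ \cite[Section 31]{R70}.
\item[(F2)] If $\mathcal P$ is column-stochastic and primitive (some power is entrywise positive), then $\mathcal P^t\to\pi\mathbf 1^\top$ geometrically, for a vector $\pi$ with positive entries \cite[Chapter 8]{HJ}.
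\end{enumerate}

\subsection{Problem Formulation}
Give agent $i$ a copy $x_i$ of the decision variable. Write $\x=(x_1,\dots,x_n)$, $\F(\x)=\sum_i f_i(x_i)$, $\A=\operatorname{diag}(A_1,\dots,A_n)$ and $\bb=(b_1,\dots,b_n)$. Let $\mathcal C_0=\{\y:y_1=\dots=y_n\}$. Problem \eqref{eq:prob} asks to minimize $\F(\x)$ subject to $\x=\y\in\mathcal C_0$ and $\A\x=\bb$. Its Lagrangian is
\[
 \mathcal L(\x,\y,\lambda,\mu)=\F(\x)+\mathcal I_{\mathcal C_0}(\y)
 +\ip{\lambda}{\x-\y}+\ip{\mu}{\A\x-\bb}.
\]
The theorems of \cite{KS} concern the case in which $x=(\tilde x,\tilde x_s)\in\R^p\times\R^m$ includes a slack variable and
\begin{equation}\label{eq:special}
 f_i(x)=\tilde f_i(\tilde x)+\mathcal I_{\mathcal X_i\times\R^m_{\ge0}}(x),
 \qquad A_i=[\,B_i\ \ I\,],
\end{equation}
with $\mathcal X_i$ compact and convex. Here this structure matters only in Proposition~\ref{prop:lin} and Section~\ref{sec:ex}.

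\subsection{Assumptions}
Let $\mathcal N_i$ consist of agent $i$ and its in-neighbors.
\begin{assump}\label{as:graph}
The graph is strongly connected. The weight matrix $\mathcal P=[p_{ij}]$ is column-stochastic and primitive, and $p_{ij}=0$ for $j\notin\mathcal N_i$.
\end{assump}
Primitivity holds when the edge weights and self-weights are positive. It is implicit in \cite{KS}, since without it the consensus iteration can oscillate forever.
\begin{assump}\label{as:convex}
Every $f_i$ is proper, closed and convex.
\end{assump}
\begin{assump}\label{as:saddle}
$\mathcal L$ has a saddle point $(\x^*,\y^*,\lambda^*,\mu^*)$.
\end{assump}

\section{The \D{} Method}\label{sec:method}
Fix $\gamma>0$, positive tolerances $\eta_1,\eta_2,\dots$, and any initial point. In iteration $k\ge0$ of the method of \cite{KS}, agent $i$ computes
\begin{align}
 x_i^{k+1}&=\argmin_x\Big\{f_i(x)+\ip{\lambda_i^k}{x}+\ip{\mu_i^k}{A_ix}
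   +\tfrac\gamma2\|x-y_i^k\|^2+\tfrac\gamma2\|A_ix-b_i\|^2\Big\},\label{eq:x}\\
 y_i^{k+1}&=\text{its output of $\eta_{k+1}$-consensus on the inputs }
   x_j^{k+1}+\lambda_j^k/\gamma,\quad j\in\V,\label{eq:y}\\
 \lambda_i^{k+1}&=\lambda_i^k+\gamma(x_i^{k+1}-y_i^{k+1}),\qquad
 \mu_i^{k+1}=\mu_i^k+\gamma(A_ix_i^{k+1}-b_i).\label{eq:dual}
\end{align}

\subsection{Finite-time $\varepsilon$-consensus protocol}
The protocol is push-sum \cite{KDG} with the stopping test of \cite{MSKPS}. Starting from inputs $u_i^0$ and from $v_i^0=1$, the agents form
\[
 u_i^{t+1}=\sum_j p_{ij}u_j^t,\qquad v_i^{t+1}=\sum_j p_{ij}v_j^t,\qquad w_i^t=u_i^t/v_i^t .
\]
Rounds are grouped into blocks of length $\mathcal D\ge1$, an upper bound on the diameter of the graph. Each agent sets $R_i=0$ at the start of a block. In each round the agents simultaneously update
\[
 R_i\leftarrow\max_{j\in\mathcal N_i}\big\{\|w_i^{t+1}-w_j^t\|+R_j\big\},
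\]
where the maximum is understood to include $j=i$. Agent $i$ passes the test if $R_i<\varepsilon$ at the end of a block. It outputs $w_i^t$ then or at any later round, for instance once it learns that all agents have passed.

\begin{lemma}\label{lem:cons}
Under Assumption~\ref{as:graph}, all agents pass the test in every sufficiently late block, and every output is within $2\varepsilon$ of $\frac1n\sum_ju_j^0$.
\end{lemma}
\begin{proof} See Appendix~A. \end{proof}

The theorems below use nothing else about the protocol, and the value of the constant $2$ is immaterial.

\subsection{The updates in stacked variables}
The residual $\A\x-\bb$ can be treated as one more block of variables, whose target value is zero. Put
\[
 X^k=(\x^k,\A\x^k-\bb),\qquad Y^k=(\y^k,0),\qquad
 U^k=(\lambda^k,\mu^k)/\gamma,\qquad Z^k=Y^k+U^k.
\]
Let $H(\x,\mathbf r)=\F(\x)/\gamma$ if $\mathbf r=\A\x-\bb$, and $H(\x,\mathbf r)=+\infty$ otherwise. This function is proper, closed and convex. Update \eqref{eq:dual} reads $U^{k+1}=U^k+X^{k+1}-Y^{k+1}$, that is,
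\begin{equation}\label{eq:step}
 Z^{k+1}=X^{k+1}+U^k=Z^k+X^{k+1}-Y^k .
\end{equation}
Update \eqref{eq:x} says that $X^{k+1}$ minimizes $H+\frac12\|\cdot-(Y^k-U^k)\|^2$. By (F1) and \eqref{eq:step},
\begin{equation}\label{eq:sub}
 Y^k-Z^{k+1}\in\partial H(X^{k+1}).
\end{equation}
Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\cS=\mathcal C_0\times\{0\}$ and $\cS^\perp$. For $k\ge0$ define $E^k=Y^k-\Pi Z^k$, so that
\begin{equation}\label{eq:split}
 Y^k=\Pi Z^k+E^k,\qquad U^k=\Pi^\perp Z^k-E^k .
\end{equation}
For $k\ge1$ the first block of $Z^k$ is the consensus input $\x^k+\lambda^{k-1}/\gamma$, and projection onto $\mathcal C_0$ is averaging. Lemma~\ref{lem:cons} therefore gives $\|E^k\|\le2\sqrt n\,\eta_k$ for $k\ge1$.

\section{Convergence Results for \D}\label{sec:conv}
Throughout this section Assumptions~\ref{as:graph}--\ref{as:saddle} hold and
\begin{equation}\label{eq:summable}
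 \sum_{k\ge1}\eta_k<\infty .
\end{equation}
Every tolerance sequence allowed in \cite[Theorems 3--5]{KS} satisfies \eqref{eq:summable}.

At a saddle point $\mathcal L$ is finite. Maximality in $(\lambda,\mu)$ means that $\x^*=\y^*$ and $\A\x^*=\bb$. Minimality in $\y$ means that $\y^*\in\mathcal C_0$ and $\lambda^*\perp\mathcal C_0$. Together with minimality in $\x$, this identifies the saddle points with the pairs $Y^*=(\y^*,0)$, $U^*=(\lambda^*,\mu^*)/\gamma$ for which
\begin{equation}\label{eq:kkt}
 Y^*\in\cS,\qquad U^*\in\cS^\perp,\qquad -U^*\in\partial H(Y^*).
\end{equation}
Any such $Y^*$ minimizes $H$ on $\cS$, and hence solves \eqref{eq:prob}. Given such a pair, set $Z^*=Y^*+U^*$ and define the convex gap function
\[
 G(X)=H(X)-H(Y^*)+\ip{U^*}{X-Y^*}\ \ge 0 .
\]
The Lyapunov function is the distance to $Z^*$ plus the error still to come:
\begin{equation}\label{eq:phi}
 \Phi_k=\|Z^k-Z^*\|+\beta_k,\qquad \beta_k=\sqrt2\sum_{j\ge k}\|E^j\| .
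\end{equation}
By \eqref{eq:summable}, $\beta_k\to0$ and $\Phi_0\le\|Z^0-Z^*\|+\sqrt2\|E^0\|+2\sqrt{2n}\sum_{k\ge1}\eta_k<\infty$.

\begin{lemma}[\textbf{Descent inequality}]\label{lem:descent}
For every saddle point and every $k\ge0$, one has $\|U^k-U^*\|\le\Phi_k$ and
\begin{equation}\label{eq:descent}
 \Phi_{k+1}^2+\|Z^{k+1}-Z^k\|^2+2G(X^{k+1})\le\Phi_k^2 .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~B. \end{proof}

\begin{theorem}[\textbf{Convergence of the iterates}]\label{thm:conv}
The sequence $(\x^k,\y^k,\lambda^k,\mu^k)$ converges to a saddle point $(\x^\infty,\y^\infty,\lambda^\infty,\mu^\infty)$ of $\mathcal L$. In particular, $\x^\infty=\y^\infty\in\mathcal C_0$, $\A\x^\infty=\bb$ and $\F(\x^\infty)=\F(\x^*)$.
\end{theorem}
\begin{proof} See Appendix~C. \end{proof}

\subsection{Sub-linear Rate of Convergence}
A hat denotes the average of iterates $1,\dots,k$; thus $\widehat\x^k=\frac1k\sum_{j=1}^k\x^j$.

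\begin{theorem}[\textbf{Ergodic $O(1/k)$ rate}]\label{thm:rate}
For every saddle point and every $k\ge1$,
\[
 |\F(\widehat\x^k)-\F(\x^*)|\le\frac{\gamma\Phi_0(\Phi_0+6\|U^*\|)}{2k},\qquad
 \big(\|\widehat\x^k-\widehat\y^k\|^2+\|\A\widehat\x^k-\bb\|^2\big)^{1/2}\le\frac{2\Phi_0}{k}.
\]
\end{theorem}
\begin{proof} See Appendix~D. \end{proof}

\begin{remark}
Theorems~\ref{thm:conv} and \ref{thm:rate} contain \cite[Theorems 3 and 4]{KS}. The communication count is also recovered. The consensus inputs are bounded because $Z^k$ is, so by (F2) the test in call $k$ is passed within $O(\log(2+1/\eta_k))$ rounds. For $\eta_k=k^{-1-q}$ with any $q>0$, the first $k$ iterations thus need $O(k\log k)$ rounds.
\end{remark}

\subsection{Geometric Rate of Convergence}
From here on, the starred saddle point is the limit given by Theorem~\ref{thm:conv}. The estimates below imply convergence to that point, so no other choice is possible when the multipliers are not unique. The residual used in \cite{KS} is
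\[
 s_k=\tfrac\gamma2\|\x^k-\x^*\|^2+\tfrac1{2\gamma}\|\lambda^k-\lambda^*\|^2
     +\tfrac1{2\gamma}\|\mu^k-\mu^*\|^2 .
\]

\begin{theorem}[\textbf{Geometric approach to a neighborhood}]\label{thm:geo}
Let $\eta_k=\rho^k$ with $0<\rho<1$. For every $\epsilon>0$ there is a finite $\Upsilon$ such that $s_k\le\Upsilon\rho^k+\epsilon$ for all $k\ge0$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:conv}, only finitely many $k$ have $s_k>\epsilon$. Let $\Upsilon$ be the largest value of $s_k\rho^{-k}$ among them, or zero if there are none.
\end{proof}

This contains \cite[Theorem 5]{KS}. The constant there also depends on $\epsilon$, through the index $K'$ in the last step of its proof. Section~\ref{sec:ex} shows that this dependence cannot be removed on the range of $\rho$ stated there.

Theorem~\ref{thm:geo} did not use the following additional hypotheses of \cite[Theorem 5]{KS}. They yield a stronger conclusion, which is included as a supplement.

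\begin{assump}\label{as:smooth}
The data have the form \eqref{eq:special}, and each $\tilde f_i$ is convex with an $L$-Lipschitz gradient. For some $\sigma>0$ and an optimal solution $(\tilde x^*,\tilde x_s^*)$,
\[
 \ip{\nabla\tilde f_i(\tilde x)-\nabla\tilde f_i(\tilde x^*)}{\tilde x-\tilde x^*}
 \ge\sigma\|\tilde x-\tilde x^*\|^2,\qquad \tilde x\in\mathcal X_i,\ i\in\V.
\]
Moreover, $x_i^k\in\relint(\mathcal X_i\times\R^m_{\ge0})$ for all $i$ and $k$.
\end{assump}

\begin{proposition}[\textbf{Geometric convergence to the limit}]\label{prop:lin}
Let Assumption~\ref{as:smooth} hold and let $\eta_k=\rho^k$ with $0<\rho<1$. There is a $\theta\in(0,1)$, depending only on the problem data and $\gamma$, such that $s_k=O(\max\{\theta,\rho\}^k)$.
\end{proposition}
\begin{proof} See Appendix~E. \end{proof}

\section{An Exactly Solvable Example}\label{sec:ex}
The range of ratios in \cite[Theorem 5]{KS} is $1/(1+\Delta)\le\rho<1$. Here $\Delta=(1-1/\delta)\min\{1,\nu\}$, the number $\nu$ is the least eigenvalue of $\A\A^\top$, and $1<\delta\le1+2\sigma\gamma/(L^2+\gamma^2)$. The following instance shows that $s_k=O(\rho^k)$ can fail in this range.

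Take $n=2$, $p=m=\gamma=1$, $\alpha=4/9$, and
\[
 \tilde f_i(t)=t^2/2,\quad \mathcal X_i=[-1,1],\quad
 A_1=[\,\alpha\ \ 1\,],\quad A_2=[\,-\alpha\ \ 1\,],\quad b_i=1 .
\]
Let all $p_{ij}=1/2$, so that consensus is exact. The only saddle point has $x_i^*=(0,1)$ and zero multipliers. Since $\sigma=L=1$ and $\nu>1$, the choice $\delta=2$ admits every $\rho\in[2/3,1)$.

Start from $x_i^0=y_i^0=(1/2,1)$ and zero multipliers. Put $t_0=1/2$ and $r_0=0$, and define $(t_{k+1},r_{k+1})$ by the nonsingular system
\begin{equation}\label{eq:ex}
 t_k=2t_{k+1}+\alpha r_{k+1},\qquad r_k=r_{k+1}-\tfrac\alpha2t_{k+1}.
\end{equation}
Then $t_kt_{k+1}+2r_kr_{k+1}=2t_{k+1}^2+2r_{k+1}^2$. By the Cauchy--Schwarz inequality $t_k^2+2r_k^2$ is nonincreasing, so $|t_k|\le1/2$. For $k\ge1$ the iterates are
\[
 x_{1,2}^k=(t_k,\,1\mp\tfrac\alpha2t_k),\qquad y_{1,2}^k=(t_k,1),\qquad
 \lambda_{1,2}^k=(0,\mp r_k),\qquad \mu_{1,2}^k=\pm r_k .
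\]
Indeed, these points $x_i^k$ are interior, and substitution of \eqref{eq:ex} verifies \eqref{eq:y}, \eqref{eq:dual} and the stationarity equations of \eqref{eq:x}. Thus all hypotheses of \cite[Theorem 5]{KS} hold.

By \eqref{eq:ex}, $t_k+4r_k=\frac{10}9(t_{k+1}+4r_{k+1})$, and so
\[
 s_k\ge t_k^2+2r_k^2\ge\tfrac19(t_k+4r_k)^2=\tfrac1{36}(0.81)^k .
\]
For $2/3\le\rho<0.81$, no single $\Upsilon$ can therefore give $s_k\le\Upsilon\rho^k+O(\epsilon)$ for all $k$ and all $\epsilon>0$.

\section{Conclusion and Future Work}\label{sec:concl}
The guarantees of \D{} follow from the single inequality \eqref{eq:descent}. They hold for summable tolerances, for unbounded constraint sets, and for any averaging routine whose error is $O(\eta_k)$. The ratio $\theta$ in Proposition~\ref{prop:lin} comes from an equivalence of norms, and its best value is not determined here.

\appendix
\subsection{Proof of Lemma~\ref{lem:cons}}
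The enclosing-ball argument is that of \cite{MSKPS}. Let $\bar u=\frac1n\sum_ju_j^0$. By (F2), $u_i^t\to n\pi_i\bar u$ and $v_i^t\to n\pi_i$, so $w_i^t\to\bar u$.

At the end of the block starting in round $s$, the radius $R_i$ is the greatest length of a polygonal path $w_{j_0}^s,w_{j_1}^{s+1},\dots,w_{j_{\mathcal D}}^{s+\mathcal D}$ with $j_l\in\mathcal N_{j_{l+1}}$ and $j_{\mathcal D}=i$. These lengths tend to zero as $s\to\infty$, which proves the first claim.

Every agent occurs as $j_0$ in some such path. Hence, if $R_i<\varepsilon$, all the $w_j^s$ lie in one closed ball of radius $\varepsilon$. Each $w_j^{t+1}$ is a convex combination of the $w_l^t$, with coefficients $p_{jl}v_l^t/v_j^{t+1}$. The ball therefore contains all later estimates and their limit $\bar u$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}
Put $\xi=X^{k+1}-Y^*$, $\psi=Y^k-Y^*$ and $\omega=U^k-U^*$. By \eqref{eq:step}, $Z^{k+1}-Z^*=\xi+\omega$ and $Z^{k+1}-Z^k=\xi-\psi$. Testing \eqref{eq:sub} at $Y^*$ gives
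\[
 G(X^{k+1})\le\ip{Y^k-Z^{k+1}+U^*}{\xi}=\ip{\psi-\omega-\xi}{\xi}.
\]
Expanding the squares shows that this is the same as
\begin{equation}\label{eq:squares}
 \|\xi+\omega\|^2+\|\xi-\psi\|^2+2G(X^{k+1})\le\|\psi\|^2+\|\omega\|^2 .
\end{equation}
By \eqref{eq:split}, $(\psi,\omega)=\big(\Pi(Z^k-Z^*),\Pi^\perp(Z^k-Z^*)\big)+(E^k,-E^k)$. Pythagoras' theorem and the triangle inequality give
\[
 \|(\psi,\omega)\|\le\|Z^k-Z^*\|+\sqrt2\|E^k\|=\Phi_k-\beta_{k+1}.
\]
In particular $\|\omega\|\le\Phi_k$. Since $\|\xi+\omega\|=\Phi_{k+1}-\beta_{k+1}$, inequality \eqref{eq:squares} yields first $\Phi_{k+1}\le\Phi_k$, and then
\begin{align*}
 \|Z^{k+1}-Z^k\|^2+2G(X^{k+1})
 &\le(\Phi_k-\beta_{k+1})^2-(\Phi_{k+1}-\beta_{k+1})^2\\
 &=\Phi_k^2-\Phi_{k+1}^2-2\beta_{k+1}(\Phi_k-\Phi_{k+1})\le\Phi_k^2-\Phi_{k+1}^2 .
\end{align*}
This is \eqref{eq:descent}. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
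Summing \eqref{eq:descent} shows that $Z^k$ is bounded and $Z^{k+1}-Z^k\to0$. Let $Z^k\to Z^\infty$ along a subsequence, and put $Y^\infty=\Pi Z^\infty$ and $U^\infty=\Pi^\perp Z^\infty$. Since $E^k\to0$, relations \eqref{eq:step} and \eqref{eq:split} give, along that subsequence,
\begin{equation}\label{eq:limits}
 Y^k\to Y^\infty,\qquad U^k\to U^\infty,\qquad X^{k+1}\to Y^\infty,\qquad Y^k-Z^{k+1}\to-U^\infty .
\end{equation}
As $H$ is lower semicontinuous, the subgradient inequality \eqref{eq:sub} passes to the limit. Thus $-U^\infty\in\partial H(Y^\infty)$, and $(Y^\infty,U^\infty)$ satisfies \eqref{eq:kkt}.

Now form $\Phi_k$ with $Z^*=Z^\infty$. It is nonincreasing and tends to zero along the subsequence, so it tends to zero. Hence $Z^k\to Z^\infty$, and \eqref{eq:limits} holds for the whole sequence. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
The multiplier update telescopes to $\widehat X^k-\widehat Y^k=(U^k-U^0)/k$. Since $\|U^j-U^*\|\le\Phi_j\le\Phi_0$ for all $j$, it follows that $\|\widehat X^k-\widehat Y^k\|\le2\Phi_0/k$. This is the second bound.

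Summing \eqref{eq:descent} and using the convexity of $G$ gives $0\le G(\widehat X^k)\le\Phi_0^2/(2k)$. Because $U^*\perp\cS$ and $\widehat Y^k-\widehat E^k\in\cS$,
\[
 \frac{\F(\widehat\x^k)-\F(\x^*)}{\gamma}=H(\widehat X^k)-H(Y^*)
 =G(\widehat X^k)-\ip{U^*}{\widehat X^k-\widehat Y^k+\widehat E^k}.
\]
Since $\|\widehat E^k\|\le\beta_0/k\le\Phi_0/k$, the inner product has absolute value at most $3\|U^*\|\Phi_0/k$. This gives the first bound. \qed

\subsection{Proof of Proposition~\ref{prop:lin}}
The proof combines \eqref{eq:descent} with an error bound, a standard route to linear rates (see, e.g., \cite{LFP}). The symbol $\lesssim$ hides factors that depend only on the problem data and $\gamma$. Keep $\xi$ and $\psi$ from Appendix~B, and put $\ell_k=(\Phi_k^2-\Phi_{k+1}^2)^{1/2}$.

\emph{The primal variables.} Integrating the inequality of Assumption~\ref{as:smooth} along a segment gives
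\begin{equation}\label{eq:growth}
 \tilde f_i(\tilde x)-\tilde f_i(\tilde x^*)-\ip{\nabla\tilde f_i(\tilde x^*)}{\tilde x-\tilde x^*}
 \ge\tfrac\sigma2\|\tilde x-\tilde x^*\|^2,\qquad\tilde x\in\mathcal X_i .
\end{equation}
Summing over $i$ and using first-order optimality shows that every optimal solution has first block $\tilde x^*$. The constraints then determine the slack, so each $x_i^k$ converges to $(\tilde x^*,\tilde x_s^*)$.

Write $H=h+\mathcal I_K$, where $h(\x,\mathbf r)=\gamma^{-1}\sum_i\tilde f_i(\tilde x_i)$ and $K$ is the domain of $H$. Let $\cT=\operatorname{span}(K-K)$. The set $K$ is an injective affine image of $\prod_i(\mathcal X_i\times\R^m_{\ge0})$, so $X^{k+1}\in\relint K$. Hence \eqref{eq:sub} gives the first relation below, and its limit is the second:
\begin{equation}\label{eq:perp}
 Y^k-Z^{k+1}-\nabla h(X^{k+1})\perp\cT,\qquad Y^*-Z^*-\nabla h(Y^*)\perp\cT .
\end{equation}
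By the second relation, $G(X)=h(X)-h(Y^*)-\ip{\nabla h(Y^*)}{X-Y^*}$ on $K$. So \eqref{eq:growth} and \eqref{eq:descent} give $\|\tilde x_i^{k+1}-\tilde x^*\|\lesssim\ell_k$. The residual $\A\x^{k+1}-\bb$ is a block of $Z^{k+1}-Z^k=\xi-\psi$, whose norm is at most $\ell_k$. The slack error of agent $i$ equals $(A_ix_i^{k+1}-b_i)-B_i(\tilde x_i^{k+1}-\tilde x^*)$. Together these facts give $\|\xi\|+\|\psi\|\lesssim\ell_k$.

\emph{The full state.} Consider three orthogonal projections of $W=Z^{k+1}-Z^*$.
\begin{itemize}
\item By \eqref{eq:perp}, its projection onto $\cT$ equals that of $\psi-\nabla h(X^{k+1})+\nabla h(Y^*)$, and so has norm $\lesssim\ell_k$.
\item By \eqref{eq:split}, its projection onto $\cS$ is $\Pi(Z^{k+1}-Z^k)+\psi-E^k$, which has norm $\lesssim\ell_k+\beta_k$.
\item For every $j$, one has $Z^{j+1}-Z^j+E^j=(X^{j+1}-Y^*)+(Y^*-\Pi Z^j)\in\cT+\cS$. Summing over $j>k$ shows that $W$ and $\sum_{j>k}E^j$ have the same projection onto $(\cT+\cS)^\perp$. Its norm is at most $\beta_k$.
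\end{itemize}
The three subspaces span the whole space, so the sum of the norms of these projections is itself a norm. By equivalence of norms, $\Phi_{k+1}=\|W\|+\beta_{k+1}\lesssim\ell_k+\beta_k$. Thus $\Phi_{k+1}^2\le c(\Phi_k^2-\Phi_{k+1}^2+\beta_k^2)$ for some $c>0$, or
\[
 \Phi_{k+1}^2\le\theta(\Phi_k^2+\beta_k^2),\qquad\theta=c/(1+c).
\]
With $\tau=\max\{\theta,\rho\}$ this gives $\tau^{-k-1}\Phi_{k+1}^2\le\tau^{-k}\Phi_k^2+\rho^{-k}\beta_k^2$. The last terms are summable because $\beta_k=O(\rho^k)$, so $\Phi_k^2=O(\tau^k)$. Finally, $s_{k+1}\le\frac\gamma2(\|\xi\|^2+\Phi_{k+1}^2)\lesssim\Phi_k^2$. \qed

\begin{thebibliography}{99}
\bibitem{KS} V.~Khatana and M.~V. Salapaka, ``DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs,'' arXiv:2003.13742.
\bibitem{JC} W.~Jiang and T.~Charalambous, ``Fully distributed alternating direction method of multipliers in digraphs via finite-time termination mechanisms,'' arXiv:2107.02019, 2021.
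\bibitem{JGKC} W.~Jiang, A.~Grammenos, E.~Kalyvianaki, and T.~Charalambous, ``An asynchronous approximate distributed alternating direction method of multipliers in digraphs,'' arXiv:2104.11866, 2021.
\bibitem{RK} K.~Rokade and R.~K. Kalaimani, ``Distributed ADMM over directed networks,'' arXiv:2010.10421, 2020.
\bibitem{AH} N.~S. Aybat and E.~Yazdandoost Hamedani, ``A distributed ADMM-like method for resource sharing over time-varying networks,'' arXiv:1611.07393, 2016.
\bibitem{Sp} J.~E. Spingarn, ``Partial inverse of a monotone operator,'' \emph{Appl. Math. Optim.}, vol.~10, pp. 247--265, 1983.
\bibitem{EB} J.~Eckstein and D.~P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol.~55, pp. 293--318, 1992.
\bibitem{AACS} M.~A. Alghamdi, A.~Alotaibi, P.~L. Combettes, and N.~Shahzad, ``A primal-dual method of partial inverses for composite inclusions,'' arXiv:1310.1152, 2013.
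\bibitem{HY} B.~He and X.~Yuan, ``On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method,'' \emph{SIAM J. Numer. Anal.}, vol.~50, no.~2, pp. 700--709, 2012.
\bibitem{DY} D.~Davis and W.~Yin, ``Convergence rate analysis of several splitting schemes,'' arXiv:1406.4834, 2014.
\bibitem{LY} H.~Lu and J.~Yang, ``On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM,'' arXiv:2305.02165, 2023.
\bibitem{SLB} M.~Schmidt, N.~Le~Roux, and F.~Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' arXiv:1109.2415, 2011.
\bibitem{SYYY} H.~Song, J.~Yang, Y.~Yang, and J.~Yuan, ``An inexact alternating direction method of multipliers for constrained parabolic optimal distributed control problems,'' arXiv:2603.00769, 2026.
\bibitem{R76} R.~T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol.~14, no.~5, pp. 877--898, 1976.
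\bibitem{Co} P.~L. Combettes, ``Quasi-Fej\'erian analysis of some optimization algorithms,'' in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}. Elsevier, 2001, pp. 115--152.
\bibitem{R70} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2012.
\bibitem{KDG} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. 44th IEEE Symp. Foundations of Computer Science}, 2003, pp. 482--491.
\bibitem{MSKPS} J.~Melbourne, G.~Saraswat, V.~Khatana, S.~Patel, and M.~V. Salapaka, ``On the geometry of consensus algorithms with application to distributed termination in higher dimension,'' in \emph{Proc. IFAC World Congress}, 2020.
\bibitem{LFP} J.~Liang, J.~Fadili, and G.~Peyr\'e, ``Convergence rates with inexact non-expansive operators,'' arXiv:1404.4837, 2014.
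\end{thebibliography}
\end{document}
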